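\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sn}{\|\mathbf{s}_n\|_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}[section]
\numberwithin{equation}{section}

\title{A Short Proof of a Probabilistic Error Bound for Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Hallman's all-orders probabilistic bound for recursive summation of $n$ numbers with bounded, zero-mean, mean-independent rounding errors. The proof stops the forward error when it first exceeds a fixed level and then applies the pigeonhole principle. It recovers the original constants for every problem size, without expanding the error by order and without an induction on failure probabilities. If $\sqrt{2n\log(2/\delta)}\,u<1$, where $u$ is the unit roundoff and $\delta$ the failure probability, a single level gives a bound free of the original logarithmic dependence on $n$.
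\end{abstract}

\section{Introduction}

Worst-case error bounds for a floating-point sum of $n$ numbers carry a factor $nu$, where $u$ is the unit roundoff. When the rounding errors behave like random variables of mean zero they partly cancel, and a factor of order $\sqrt{n}u$ can be used instead. Higham and Mary prove bounds of this type for independent errors in \cite{HM19}, and in \cite{HM20} give a first-order analysis that follows the partial sums and needs only mean independence. Connolly, Higham, and Mary \cite{CHM21} show that stochastic rounding has the latter property.

Hallman \cite[Theorem 4.1]{H21} extends the first-order result to all orders. The obstacle is a circularity: the error made in each addition depends on the error already accumulated, which is the quantity to be bounded. He splits the forward error into $n-1$ homogeneous polynomials in the rounding errors and bounds each in terms of the one before. This uses a version of the Azuma--Hoeffding inequality that is both maximal and \emph{relaxed}, meaning that the bounds on the increments may fail with small probability \cite{CL06}.

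The simplest later argument that we know of is due to Hallman and Ipsen \cite[Lemma 2.7]{HI21}, \cite[Section 2.2]{HI23}. They dispense with the polynomials and use induction over the additions. Each step passes the earlier bounds and their failure probability to the relaxed inequality, and the resulting recurrence of bounds is then estimated.

\subsection{Contributions}
We remove the circularity by looking only at the first error that exceeds a given level. All earlier errors are at most that level by definition, so the ordinary Azuma--Hoeffding inequality bounds this one directly (Lemma~\ref{lem:stopped}). The results below all assume bounded, zero-mean, mean-independent rounding errors.
\begin{itemize}
\item Theorem~\ref{thm:one} uses one level and needs no union bound over the steps. It applies when $\sqrt{2(n-2)\log(2/\delta)}\,u<1$, where $\delta$ is the failure probability, and it removes the $\log n$ terms present in the corresponding bounds of \cite{H21,HI21,HI23}.
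\item Theorem~\ref{thm:main} is Hallman's bound, with the same hypotheses and constants and no restriction on the problem size. It follows from the lemma because $n-2$ numbers cannot occupy $n-1$ disjoint intervals.
\item Theorem~\ref{thm:data} is his consequence \cite[Theorem 5.1]{H21} for bounded independent data, where the rounding errors are also mean independent of the data.
\end{itemize}
The only external result used is Hoeffding's lemma. We do not treat the separate bounds for fully independent errors in \cite{H21}, or the general summation trees of \cite{HI21,HI23}.

Several ingredients are borrowed. Ipsen and Zhou \cite{IZ20} and Rhyne \cite{R21} treat the forward error as a martingale, and we write its increments as in \cite[Lemma 2.3]{HI21}. Stopping a process when it leaves a region where its increments are controlled is a standard device, used for example in Wormald's differential equation method \cite{BD20,W19}. Finding an unoccupied interval by pigeonholing is also a familiar idea. To our knowledge these two devices have not been combined to bound the error in a sum.

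\section{Background}
This section fixes the notation and the models, which are those of \cite{H21}, and recalls one concentration inequality.

\subsection{Notation}
Throughout, $n\geq 2$ and $u>0$. Recursive summation of real numbers $x_1,\ldots,x_n$ produces
\[
\hat{s}_1=x_1,\qquad \hat{s}_k=(\hat{s}_{k-1}+x_k)(1+\delta_k),\quad k=2:n,
\]
where $\delta_k$ is the relative rounding error at step $k$ and $\delta_1=0$. We write $s_k=x_1+\cdots+x_k$, $\mathbf{s}_n=[s_2,\ldots,s_n]$, and $E_k=\hat{s}_k-s_k$. Since $\hat{s}_{k-1}+x_k=s_k+E_{k-1}$, the forward errors obey
\begin{equation}\label{eq:rec}
E_1=0,\qquad E_k=E_{k-1}+(s_k+E_{k-1})\delta_k,\quad k=2:n.
\end{equation}
For $\delta\in(0,1)$ put $\lambda(\delta)=\sqrt{2\log(2/\delta)}$, so that $2e^{-\lambda(\delta)^2/2}=\delta$.

\subsection{Models for roundoff error and data}
The structural bounds concern fixed data.

\begin{model}[mean-independent rounding errors]\label{model:round}
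For each $k$, the random variable $\delta_k$ satisfies
\[
\E(\delta_k\mid\delta_1,\ldots,\delta_{k-1})=0
\qquad\text{and}\qquad a_k\leq\delta_k\leq b_k,
\]
where the endpoints are determined by the data and $\delta_1,\ldots,\delta_{k-1}$, and $b_k-a_k\leq 2u$.
\end{model}

The interval condition is weaker than $|\delta_k|\leq u$. It lets the model cover stochastic rounding, in the absence of overflow and underflow, without doubling $u$ \cite{H21}.

\begin{model}[random data]\label{model:data}
The data $x_1,\ldots,x_n$ are independent, have common mean $\mu_x$, and obey $|x_i-\mu_x|\leq C_x$ for a constant $C_x$. Conditionally on the data, the rounding errors satisfy Model~\ref{model:round}.
\end{model}

\subsection{Probability theory}
Hoeffding's lemma \cite{Ho63} states that if $X$ has mean zero and lies in an interval of length at most $2v$, then $\E e^{\theta X}\leq e^{\theta^2v^2/2}$ for all real $\theta$. It yields the following classical inequality \cite{Az67,Ho63}, whose usual proof we include for completeness.

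\begin{lemma}[Azuma--Hoeffding inequality]\label{lem:azuma}
Let $\xi_1,\ldots,\xi_n$ be random variables such that, conditionally on $\xi_1,\ldots,\xi_{k-1}$, each $\xi_k$ has mean zero and lies in an interval of length at most $2v$. Let $h_k$ be a function of $\xi_1,\ldots,\xi_{k-1}$ with $|h_k|\leq c_k$, where $v$ and $\mathbf{c}=[c_1,\ldots,c_n]$ are constant. Then for every $\lambda>0$,
\[
\Prob\left(\Big|\sum_{k=1}^n h_k\xi_k\Big|>\lambda v\|\mathbf{c}\|_2\right)\leq 2e^{-\lambda^2/2}.
\]
\end{lemma}
\begin{proof}
Call the sum $Z$. If $v\|\mathbf{c}\|_2=0$, then $Z=0$. Otherwise, apply Hoeffding's lemma conditionally to $h_k\xi_k$ for $k=n,\ldots,1$ to get $\E e^{\theta Z}\leq\exp(\theta^2v^2\|\mathbf{c}\|_2^2/2)$, and use Markov's inequality with $\theta=\pm\lambda/(v\|\mathbf{c}\|_2)$.
\end{proof}

\section{First structural bound}
For a level $t\geq0$, let $\tau(t)$ be the first index $k\leq n$ with $|E_k|>t$, and let $\tau(t)=n$ if there is none. Both structural bounds come from the following estimate.

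\begin{lemma}\label{lem:stopped}
Under Model~\ref{model:round}, for all constants $t\geq0$ and $\lambda>0$,
\[
\Prob\Big(|E_{\tau(t)}|>\lambda u\big(\sn+t\sqrt{n-2}\big)\Big)\leq 2e^{-\lambda^2/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $E_{\tau(t)}=\sum_{k=2}^n h_k\delta_k$, where
\[
h_k=\begin{cases}
s_k+E_{k-1} & \text{if } |E_1|,\ldots,|E_{k-1}|\leq t,\\
0 & \text{otherwise.}
\end{cases}
\]
Each $h_k$ is a function of $\delta_1,\ldots,\delta_{k-1}$, and we always have $|h_2|=|s_2|$ and $|h_k|\leq|s_k|+t$ for $k=3:n$. By the triangle inequality, the vector of these bounds has 2-norm at most $\sn+t\sqrt{n-2}$. Apply Lemma~\ref{lem:azuma} with $\xi_k=\delta_k$, $v=u$, and $h_1=0$.
\end{proof}

The first bound results from choosing $t$ equal to the threshold in the lemma.

\begin{theorem}\label{thm:one}
Suppose that the rounding errors of recursive summation follow Model~\ref{model:round}. Let $\delta\in(0,1)$, and suppose that $\kappa_0:=\lambda(\delta)\sqrt{n-2}\,u<1$. With probability at least $1-\delta$,
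\[
\max_{1\leq k\leq n}|E_k|\leq\frac{\lambda(\delta)\sn u}{1-\kappa_0}.
\]
\end{theorem}
\begin{proof}
Let $t$ be the right-hand side, so that $t=\lambda(\delta)u(\sn+t\sqrt{n-2})$. If some $|E_k|$ exceeds $t$, then so does $|E_{\tau(t)}|$. By Lemma~\ref{lem:stopped} this has probability at most $\delta$.
\end{proof}

\subsection{Commentary}
The closest earlier statement is \cite[Theorem 2.8]{HI21}. For recursive summation it has the same numerator, the denominator $1-\lambda(\eta/n)\sqrt{n-1}\,u$ (assumed positive), and failure probability $\delta+\eta$. The second parameter $\eta$ and the $n$ inside the logarithm pay for the induction over the additions. Theorem~\ref{thm:one} shows that recursive summation needs neither.

\section{Second structural bound}
Hallman's theorem involves a finite geometric series and remains valid when its ratio is at least $1$. To obtain it in full, we take the partial sums of that series as our levels. An error that passes all of them must jump across one of the intervening intervals, and Lemma~\ref{lem:stopped} says that such a jump is unlikely.

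\begin{theorem}[Hallman {\cite[Theorem 4.1]{H21}}]\label{thm:main}
Suppose that the rounding errors of recursive summation follow Model~\ref{model:round}. Let $\delta\in(0,1)$, $\lambda=\lambda(\delta/(n-1))$, and $\kappa=\lambda\sqrt{n}\,u$. With probability at least $1-\delta$,
\[
|E_n|\leq\left(\frac{1-\kappa^{n-1}}{1-\kappa}\right)\lambda\sn u,
\]
where the quotient is read as $n-1$ if $\kappa=1$.
\end{theorem}
\begin{proof}
Let $t_0=0$ and $t_j=(1+\kappa+\cdots+\kappa^{j-1})\lambda\sn u$ for $j=1:n-1$. Since $t_j=\lambda u(\sn+t_{j-1}\sqrt{n})$, Lemma~\ref{lem:stopped} gives
\begin{equation}\label{eq:jump}
\Prob\big(|E_{\tau(t_{j-1})}|>t_j\big)\leq\frac{\delta}{n-1},\qquad j=1:n-1.
\end{equation}
Suppose that $|E_n|>t_{n-1}$. One of the $n-1$ disjoint intervals $(t_{j-1},t_j]$ contains none of the $n-2$ numbers $|E_2|,\ldots,|E_{n-1}|$, and it does not contain $|E_1|=0$ or $|E_n|$ either. For this $j$, the first $|E_k|$ to exceed $t_{j-1}$ also exceeds $t_j$. Hence one of the events in \eqref{eq:jump} occurs, and their union has probability at most $\delta$.
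\end{proof}

\subsection{Commentary}
The relaxed Azuma--Hoeffding inequality can itself be proved by stopping, so the device is implicit in \cite{H21,HI21,HI23}. That inequality, however, takes as input the probability that the earlier errors are large, and this is what calls for an induction. Lemma~\ref{lem:stopped} has no such input, and none of the estimates \eqref{eq:jump} depends on another. The longer analysis of \cite{HI23} does have the advantage that its bound can be much smaller than a geometric series when $\kappa$ is near or above $1$.

Even the pigeonhole step can be omitted unless $\kappa$ is extremely close to $1$ or larger: Theorem~\ref{thm:one} implies Theorem~\ref{thm:main} whenever $(1-\kappa)\binom{n-1}{2}\geq1$. To see this, put $G=1+\kappa+\cdots+\kappa^{n-2}$. Summing $\kappa^{-j}\geq1+j(1-\kappa)$ over $j=0:n-2$ gives $G\geq n\kappa^{n-2}$. We also have $\lambda(\delta)\leq\lambda$, and hence $\kappa_0\leq\kappa\sqrt{1-2/n}\leq\kappa-\kappa/n$. Therefore
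\[
(1-\kappa_0)G\geq1-\kappa^{n-1}+\kappa G/n\geq1,
\]
so $1/(1-\kappa_0)\leq G$. In this range Hallman's bound follows from a single application of the Azuma--Hoeffding inequality.

\section{Probabilistic bound for random data}
As in \cite{H21}, an \emph{a priori} bound follows once $\sn$ is estimated under Model~\ref{model:data}. Fix $\lambda>0$ and let $r=\lambda C_x\sqrt{n}$. In Lemma~\ref{lem:azuma}, take $\xi_k=x_k-\mu_x$, $v=C_x$, and $c_k=1$, and let $h_k$ be the indicator of the event that $|s_i-i\mu_x|\leq r$ for all $i<k$. If some deviation $s_k-k\mu_x$ exceeds $r$ in magnitude, then $\sum_k h_k\xi_k$ equals the first such deviation. So with probability at least $1-2e^{-\lambda^2/2}$ we have $|s_k|\leq n|\mu_x|+r$ for all $k$, and consequently
\begin{equation}\label{eq:sbound}
\sn\leq|\mu_x|n^{3/2}+\lambda C_xn.
\end{equation}

\begin{theorem}[Hallman {\cite[Theorem 5.1]{H21}}]\label{thm:data}
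Suppose that the data and the rounding errors of recursive summation follow Model~\ref{model:data}. Let $\delta\in(0,1)$, $\lambda=\lambda(\delta/n)$, and $\kappa=\lambda\sqrt{n}\,u$. With probability at least $1-\delta$,
\[
|E_n|\leq\left(\frac{1-\kappa^{n-1}}{1-\kappa}\right)\left(\lambda|\mu_x|n^{3/2}+\lambda^2C_xn\right)u,
\]
with the same convention at $\kappa=1$.
\end{theorem}
\begin{proof}
Condition on the data and use Theorem~\ref{thm:main} with failure probability $(n-1)\delta/n$, which produces the stated $\lambda$ and $\kappa$. Averaging over the data preserves this bound on the failure probability. Now substitute \eqref{eq:sbound}, which fails with probability at most $\delta/n$.
\end{proof}

\section{Conclusions}
For recursive summation with bounded, zero-mean, mean-independent rounding errors, we have derived Hallman's all-orders bound from one estimate for the stopped forward error together with the pigeonhole principle. When $\lambda(\delta)\sqrt{n-2}\,u<1$, the same estimate at a single level gives a bound with no logarithmic dependence on $n$.

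\end{document}
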